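\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\Expl}{\operatorname{Expl}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{MESOB-OMO: A Short Proof of Approximate Pareto Efficiency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
MESOB-OMO, due to Guo, Li, Nabi, Salhab and Zhang, is a penalized program that trades social welfare against exploitability in a mean-field game. Its main guarantee is that approximate minimizers yield approximately Pareto-efficient policies. This paper gives a self-contained proof of about a page, using a telescoping sum, a forward iteration and the completion of a square. The proof treats finite penalties directly, and lowers the penalty needed for tolerance $\epsilon$ from order $\epsilon^{-2}$ to order $\epsilon^{-1}$. It also identifies two corrections to the original statement. The threshold needs an extra term if it is to be uniform in the weights of the two objectives, and the radius of one constraint must be enlarged for general signed rewards. Two small games show that neither correction can be omitted.
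\end{abstract}

\section{Introduction}

A planner who recommends a policy to many competing agents has two concerns. The policy should serve the population, and no agent should gain much by ignoring it. Bid recommendation in ad auctions is one example. Guo, Li, Nabi, Salhab and Zhang \cite{mesob} formalize this as a bi-objective problem, MESOB, and solve it through a single program, MESOB-OMO. The program puts weights $\lambda_1,\lambda_2$ on the two objectives, and quadratic penalties $\rho_1,\rho_2$ on violations of the population dynamics and of the Bellman equations.

Their main result \cite[Theorem 1]{mesob} concerns games with Lipschitz data. It asserts that every $\epsilon$-optimal point of the program yields $(\epsilon/\lambda_1,\epsilon/\lambda_2)$-Pareto efficient policies when
\begin{equation}\label{eq:printed}
\rho:=\min\{\rho_1,\rho_2\}>C\tau,\qquad
\tau:=\frac{\lambda_2^2\max\{\lambda_1,\lambda_2,1\}}{\epsilon^2},
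\end{equation}
where $C$ is determined by the problem data.

\paragraph{Contributions.}
First, we derive the guarantee from one inequality that holds at every feasible point and for all penalties (Theorem~\ref{thm:main}). The idea is to leave the auxiliary variables unchanged and move only the occupation measure. The resulting errors are linear in the residuals, so the quadratic penalties absorb them. There is no need to show that the residuals are small, to compare the auxiliary variables with a perturbed value function, or to introduce an intermediate constrained program. The proof consists of Appendices~\ref{app:lemmas} and~\ref{app:main} and invokes no outside result.

Second, we recover the threshold \eqref{eq:printed} for any fixed weights, and uniformly when $\lambda_1/\lambda_2$ is bounded (Corollary~\ref{cor:printed}).

Third, we show that the original statement is false in the two respects in which ours departs from it. One constant $C$ in \eqref{eq:printed} cannot serve for all weights unless a term $\lambda_1^2/\epsilon$ is included (Proposition~\ref{prop:weights}). Also, the original bound on the slack variable suffices for rewards of one sign and for the auction model of \cite{mesob}, but with general signed rewards it can invalidate the conclusion for all large penalties (Proposition~\ref{prop:radius}). Replacing its factor $T^2+T+2$ by $T^2+3T+2$ repairs this.

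\paragraph{Related work.}
The only earlier proof we know is that of \cite[Appendices C and D]{mesob}. It uses an intermediate constrained program, an a priori bound on the residuals (Lemma 6 there) and a perturbation lemma (Lemma 3 there). The last of these draws on the proofs of Proposition 6 and Theorems 8 and 9 of Guo, Hu and Zhang \cite{mfomo}. The final argument is written out for $\rho=\infty$, and the finite case is only indicated.

The ingredients used here are known; our contribution to the proof is their arrangement. The telescoping identity in Lemma~\ref{lem:expl} is the duality-gap identity for the linear program of a Markov decision process, as presented in \cite[Proposition 1.2]{gl}. It also underlies reward shaping \cite{nhr} and the performance difference lemma \cite{kl}. The equality case of Lemma~\ref{lem:expl} is the computation behind \cite[Theorem 9]{mfomo}, and Lemma~\ref{lem:flow} is a Euclidean version of an estimate in the proof of \cite[Theorem 8]{mfomo}.

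Absorbing a Lipschitz error into a penalty goes back to exact penalization \cite{clarke}. The quadratic version, with penalty of order $1/\epsilon$, is used in bilevel optimization by Shen and Chen \cite{sc} and by Chen, Shi, Jiang and Wang \cite{csjw}. Those works assume an error bound for the whole penalized constraint. Here one is needed only for the population dynamics, and we prove it.

\section{Problem formulation and solutions}

This section recalls the model of \cite{mesob} and states the guarantee. Throughout, $\|\cdot\|$ and $\ip{\cdot}{\cdot}$ are the Euclidean norm and inner product over all indices, including time.

\subsection{Problem formulation}

\paragraph{Population dynamics.}
There are finite sets $\mathcal S,\mathcal A$ of $S$ states and $A$ actions, times $t=0,\dots,T$, and an initial state law $\mu_0$. A flow is an element of $\mathcal L:=\Delta(\mathcal S\times\mathcal A)^{T+1}$, where $\Delta$ denotes the probability simplex. A policy $\pi$ specifies action probabilities $\pi_t(a|s)$. Given transition kernels $P_t$, define for $x\in\mathcal L$
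\[
m_0(x):=\mu_0,\qquad
m_{t+1}(x):=\sum_{s,a}x_t(s,a)P_t(\cdot|s,a,x_t),\qquad
G_\pi(x)_t(s,a):=\pi_t(a|s)\,m_t(x)(s).
\]
The equation $L=G_\pi(L)$ is a forward recursion in $t$. Its solution is the flow $\Gamma(\pi)$ generated by $\pi$.

\paragraph{Rewards and exploitability.}
An agent who uses a policy $\sigma$ against a flow $L$ has $s_0\sim\mu_0$, $a_t\sim\sigma_t(\cdot|s_t)$ and $s_{t+1}\sim P_t(\cdot|s_t,a_t,L_t)$. Put
\[
J(\sigma,L):=\mathbb E\sum_{t=0}^T r_t(s_t,a_t,L_t),\qquad
\Expl(\pi):=\max_\sigma J(\sigma,\Gamma(\pi))-J(\pi,\Gamma(\pi)).
\]
The rewards satisfy $|r_t|\le r_{\max}$.

\paragraph{Social welfare and Pareto efficiency.}
The welfare of a flow is
\[
V(x):=F\bigl(V^{(1)}(x),\dots,V^{(K)}(x)\bigr),\qquad
V^{(k)}(x):=\sum_{t,s,a}x_t(s,a)\,r^{(k)}_t(s,a,x_t).
\]

\begin{definition}\label{def:pareto}
A policy $\pi$ is \emph{$(\epsilon_1,\epsilon_2)$-Pareto efficient} unless some policy $\pi'$ satisfies both $V(\Gamma(\pi'))\ge V(\Gamma(\pi))+\epsilon_1$ and $\Expl(\pi')\le\Expl(\pi)-\epsilon_2$, with at least one inequality strict.
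\end{definition}

For weights $\lambda_1,\lambda_2>0$, write
\[
\Phi(\pi):=-\lambda_1V(\Gamma(\pi))+\lambda_2\Expl(\pi),\qquad
\lambda:=\max\{\lambda_1,\lambda_2\}.
\]

\subsection{MESOB-OMO}\label{sec:omo}

\paragraph{The program.}
The variables are $d\in\mathcal L$, $v=(v_0,\dots,v_T)\in\mathbb R^{S(T+1)}$ and $z\in\mathbb R^{SA(T+1)}$. Set $v_{T+1}:=0$ and $\bar d_t(s):=\sum_a d_t(s,a)$, and define the Bellman gap
\[
B(v,d)_t(s,a):=v_t(s)-r_t(s,a,d_t)-\sum_{s'}P_t(s'|s,a,d_t)\,v_{t+1}(s').
\]
The squared residuals are $g(d):=\|\bar d-m(d)\|^2$ and $h(v,z,d):=\|B(v,d)-z\|^2$. For $\rho_1,\rho_2>0$, MESOB-OMO is
\begin{equation}\label{eq:omo}
\begin{array}{ll}
\text{minimize}& f(v,z,d):=-\lambda_1V(d)+\lambda_2\ip zd+\rho_1\,g(d)+\rho_2\,h(v,z,d)\\[3pt]
\text{subject to}& d\in\mathcal L,\quad \|v\|\le\frac12S(T+1)(T+2)r_{\max},\quad z\ge0,\quad \mathbf 1^\top z\le R.
\end{array}
\end{equation}
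In the notation of \cite{mesob}, $y=(v_1,\dots,v_T,-v_0)$, $g^{\mathrm{CS}}=g$, $h^{\mathrm{BR}}=h$, and the radius $R$ is
\[
R_0:=SA(T^2+T+2)\,r_{\max}.
\]
Let $f^\star$ be the optimal value. A feasible point is \emph{$\epsilon$-optimal} if $f\le f^\star+\epsilon$. The policies retrieved from $d$ form the set
\[
\Pi(d):=\{\pi:\ d_t(s,a)=\pi_t(a|s)\,\bar d_t(s)\ \text{for all }t,s,a\}.
\]

\paragraph{The radius.}
The constraints are meant to contain the optimal value function and its gaps. For a flow $L$, define these by backward recursion:
\begin{equation}\label{eq:bellman}
v^L_t(s):=\max_a\Bigl[r_t(s,a,L_t)+\sum_{s'}P_t(s'|s,a,L_t)\,v^L_{t+1}(s')\Bigr],
\qquad z^L:=B(v^L,L)\ge0.
\end{equation}
By induction, the bracket has absolute value at most $(T+1-t)r_{\max}$. Summing over $t$ and $s$ shows that $v^L$ obeys the constraint in \eqref{eq:omo}. Call $R$ \emph{admissible} if $\mathbf 1^\top z^{\Gamma(\pi)}\le R$ for every $\pi$. Each entry of $z^L_t$ is a difference of two brackets, which gives the following.
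\begin{itemize}
\item The radius $SA(T+1)(T+2)r_{\max}$ is admissible in every game, since $z^L_t\le2(T+1-t)r_{\max}$.
\item $R_0$ is admissible if the rewards have one sign. In that case $z^L_t\le(T+1-t)r_{\max}$, and $\frac12(T+1)(T+2)\le T^2+T+2$.
\item $R_0$ is admissible if an agent's own action does not affect her transitions, as in the auction model of \cite{mesob}. In that case $z^L_t\le2r_{\max}$, and $2(T+1)\le T^2+T+2$.
\end{itemize}
The proof in \cite{mesob} takes the admissibility of $R_0$ from \cite{mfomo}. However, the entrywise bounds given for \cite[Corollary 7]{mfomo} add up to the first radius above, not to $R_0$.

\paragraph{The guarantee.}
Below, the \emph{data} are the game, the welfare function, $r_{\max}$ and $R$. They do not include the weights, the penalties or the tolerance. Recall $\rho$ and $\tau$ from \eqref{eq:printed}.

\begin{theorem}\label{thm:main}
Let $F$ be Lipschitz, let all $P_t$, $r_t$ and $r_t^{(k)}$ be Lipschitz in the population argument, and let $R$ be admissible. There is a constant $C>0$, depending only on the data, such that for all $\lambda_1,\lambda_2,\rho_1,\rho_2>0$, every feasible $(v,z,d)$ and every $\pi\in\Pi(d)$,
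\begin{equation}\label{eq:main}
\Phi(\pi)-\inf_{\pi'}\Phi(\pi')\ \le\ f(v,z,d)-f^\star+\frac{C\lambda^2}{\rho}.
\end{equation}
In particular, if $\epsilon>0$, $\rho\ge C\lambda^2/\epsilon$ and $(v,z,d)$ is $\epsilon$-optimal, then every $\pi\in\Pi(d)$ is $(\epsilon/\lambda_1,\epsilon/\lambda_2)$-Pareto efficient.
\end{theorem}

\begin{corollary}\label{cor:printed}
Under the same assumptions there is a constant $C'>0$, depending only on the data, such that the last conclusion also holds when the condition on $\rho$ is replaced by either of
\[
\text{\rm(i)}\quad \rho>C'\max\{1,\lambda_1/\lambda_2\}\,\tau,
\qquad\qquad
\text{\rm(ii)}\quad \rho>C'\max\{\tau,\lambda_1^2/\epsilon\}.
\]
\end{corollary}

For fixed weights, (i) is exactly the threshold \eqref{eq:printed}, for every $\epsilon>0$. Its constant is uniform over any range of weights in which $\lambda_1/\lambda_2$ is bounded above. By (ii), it is also uniform over all weights and tolerances with $\epsilon\le\lambda_2^2/\lambda_1$, because there $\tau\ge\lambda_1^2/\epsilon$.

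\section{Case study: two small games}

The examples in this section show why the statement of \cite{mesob} has to be corrected. They play no part in the proof of Theorem~\ref{thm:main}. Both satisfy its Lipschitz assumptions and have $\mu_0>0$, as \cite{mesob} requires.

\subsection{A large weight on welfare}

When $\lambda_1$ is large, the program can profit from welfare that no policy attains, by violating the dynamics slightly.

\begin{proposition}\label{prop:weights}
There is a game with $S=A=2$, $T=1$ and rewards in $[0,1]$ such that the following holds with $r_{\max}=1$ and any $R\ge R_0$. If
\[
0<\epsilon\le\lambda_2,\qquad \epsilon<\lambda_1/2,\qquad \rho_1<\lambda_1^2/(4\epsilon),
\]
then for every $\rho_2>0$ there are an $\epsilon$-optimal point $(v,z,d)$ and a policy $\pi\in\Pi(d)$ that is not $(\epsilon/\lambda_1,\epsilon/\lambda_2)$-Pareto efficient.
\end{proposition}

Given any $C>0$, take $\lambda_2=\epsilon=1$, $\lambda_1>\max\{2,8C\}$ and $\rho_1=\rho_2=2C\lambda_1$. Then \eqref{eq:printed} holds and the conclusion fails. More generally, consider any family of triples $(\lambda_1,\lambda_2,\epsilon)$ with $\epsilon\le\lambda_2$ and $\epsilon<\lambda_1/2$. In this game, a single constant in \eqref{eq:printed} can work for the family only if $\lambda_1^2/(\epsilon\tau)$ is bounded on it. Corollary~\ref{cor:printed}(ii) covers every such family. The proposition also shows that the order $\lambda^2/\epsilon$ in Theorem~\ref{thm:main} is optimal when $\lambda_1\ge\lambda_2$.

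\subsection{Signed rewards}

If the radius excludes the Bellman gaps of a good policy, the program can overlook that policy however large the penalties are.

\begin{proposition}\label{prop:radius}
There are a game with $S=A=6$, $T=1$ and $r_{\max}=\sup r=\sup|r|=1$, and a number $\delta>0$, such that the following holds with $R=R_0$ and $\lambda_1=\lambda_2=1$. For all $\epsilon\in(0,\delta)$ and $\rho_1,\rho_2\ge1$, there are an $\epsilon$-optimal point $(v,z,d)$ and a policy $\pi\in\Pi(d)$ that is not $(\epsilon,\epsilon)$-Pareto efficient.
\end{proposition}

\section{Conclusions}

With an admissible radius, the suboptimality of a point in MESOB-OMO bounds the suboptimality of its policies for the weighted objective $\Phi$, up to an error of order $\lambda^2/\rho$. Approximate Pareto efficiency follows at once. This gives the guarantee of \cite{mesob} with a better dependence on the tolerance, subject to two corrections that the examples show to be necessary.

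\appendix
\section*{Appendix}

\section{From MESOB-OMO back to policies}\label{app:lemmas}

\subsection{Exploitability}

\begin{lemma}\label{lem:expl}
Let $L=\Gamma(\pi)$ and $D:=\sqrt{2(T+1)}$. For every $v$ and every $z\ge0$,
\[
\Expl(\pi)\le\ip zL+D\,\|B(v,L)-z\|,
\]
with equality at $(v,z)=(v^L,z^L)$.
\end{lemma}

\begin{proof}
Let $q^\sigma_t$ be the law of $(s_t,a_t)$ for an agent who uses $\sigma$ against $L$. Then $q^\pi=L$, by the recursion defining $\Gamma$. The $v$-terms telescope in expectation, so
$\ip{B(v,L)}{q^\sigma}=\ip{v_0}{\mu_0}-J(\sigma,L)$.
Subtracting this from the same identity for $\pi$ gives
\[
J(\sigma,L)-J(\pi,L)=\ip zL-\ip z{q^\sigma}+\ip{B(v,L)-z}{L-q^\sigma}.
\]
Here $\ip z{q^\sigma}\ge0$. Also $\|L-q^\sigma\|\le D$, because two probability vectors are at distance at most $\sqrt2$. Cauchy--Schwarz gives the inequality. At $(v^L,z^L)$ the last term is zero, and $\ip{z^L}{q^\sigma}=0$ when $\sigma$ picks maximizing actions in \eqref{eq:bellman}. This gives equality.
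\end{proof}

\subsection{The generated flow}

Sums and products of bounded Lipschitz functions are Lipschitz. Under the assumptions of Theorem~\ref{thm:main}, the maps $m$, $V$ and $B(v,\cdot)$ are therefore Lipschitz on $\mathcal L$, the last uniformly over feasible $v$. Let $\ell$ be a Lipschitz constant of $m$, and put $\kappa:=1+\ell+\dots+\ell^T$.

\begin{lemma}\label{lem:flow}
If $d\in\mathcal L$ and $\pi\in\Pi(d)$, then $\|d-\Gamma(\pi)\|\le\kappa\sqrt{g(d)}$.
\end{lemma}

\begin{proof}
The linear map $w_t(s)\mapsto\pi_t(a|s)w_t(s)$ does not increase norms, since $\sum_a\pi_t(a|s)^2\le1$. It sends $\bar d$ to $d$ and $m(x)$ to $G_\pi(x)$. Hence $\|d-G_\pi(d)\|\le\sqrt{g(d)}$, and $G_\pi:\mathcal L\to\mathcal L$ is $\ell$-Lipschitz. By induction, the iterate $G_\pi^j(d)$ agrees with $\Gamma(\pi)$ at all times $t<j$. Thus $G_\pi^{T+1}(d)=\Gamma(\pi)$, and
\[
\|d-\Gamma(\pi)\|\le\sum_{j=0}^T\|G_\pi^j(d)-G_\pi^{j+1}(d)\|\le\sum_{j=0}^T\ell^j\sqrt{g(d)}.\qedhere
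\]
\end{proof}

\section{Technical proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
For any policy $\pi'$, with $L=\Gamma(\pi')$, the point $(v^L,z^L,L)$ is feasible (\S\ref{sec:omo}) and has $g=h=0$. Its objective value is $\Phi(\pi')$, by the equality in Lemma~\ref{lem:expl}. Hence $f^\star\le\inf\Phi$.

Now fix a feasible $(v,z,d)$ and $\pi\in\Pi(d)$, and write $f,g,h$ for the values at this point. Since the feasible set is bounded, the function
\[
\Psi(x):=-\lambda_1V(x)+\lambda_2\ip zx+\lambda_2D\,\|B(v,x)-z\|
\]
is $c\lambda$-Lipschitz on $\mathcal L$, where $c$ depends only on the data. Apply Lemma~\ref{lem:expl}, then Lemma~\ref{lem:flow}, then the inequality $\alpha u-\beta u^2\le\alpha^2/(4\beta)$ for $\beta>0$:
\begin{align*}
\Phi(\pi)\le\Psi(\Gamma(\pi))
&\le\Psi(d)+c\kappa\lambda\sqrt g\\
&=f+\bigl(c\kappa\lambda\sqrt g-\rho_1g\bigr)+\bigl(D\lambda_2\sqrt h-\rho_2h\bigr)\\
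&\le f+\frac{c^2\kappa^2\lambda^2}{4\rho_1}+\frac{D^2\lambda_2^2}{4\rho_2}.
\end{align*}
This proves \eqref{eq:main} with $C=(c^2\kappa^2+D^2)/4$.

If $f\le f^\star+\epsilon$ and $\rho\ge C\lambda^2/\epsilon$, then $\Phi(\pi)\le\inf\Phi+2\epsilon$. A policy $\pi'$ violating the $(\epsilon/\lambda_1,\epsilon/\lambda_2)$-Pareto efficiency of $\pi$ would have $\Phi(\pi')<\Phi(\pi)-2\epsilon$, which is impossible.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:printed}}

\begin{proof}
Let $E:=\max\{1,2(T+1)r_{\max}\}$, so that $0\le\Expl\le E$. If $\epsilon>E\lambda_2$, exploitability cannot drop by $\epsilon/\lambda_2$, and every policy satisfies the conclusion. Otherwise $E\tau\ge\lambda_2\lambda/\epsilon\ge\lambda_2^2/\epsilon$. Then $\lambda^2/\epsilon$ is at most $E(\lambda/\lambda_2)\tau$, and also at most $E\max\{\tau,\lambda_1^2/\epsilon\}$. With $C':=CE$, each of (i) and (ii) therefore implies $\rho\ge C\lambda^2/\epsilon$.
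\end{proof}

\subsection{Proof of Proposition~\ref{prop:weights}}

\begin{proof}
Let $\mathcal S=\mathcal A=\{0,1\}$. Let $\mu_0$ and all transition laws be uniform, and let $r_0=0$ and $r_1(s,a)=1-a$. The two social metrics and the link function are
\[
u(d)=\sum_{s,a}d_0(s,a)\bigl(s-\tfrac12\bigr),\qquad
w(d)=\sum_{s,a}d_0(s,a)\,a,\qquad
F(u,w)=u-|w-u|.
\]
At every feasible point, $|u|\le\frac12$, $V\le u$ and $g\ge2u^2$. Hence $f\ge\varphi(u):=-\lambda_1u+2\rho_1u^2$. It follows that $f^\star\ge\varphi(u_*)$, where
\[
u_*:=\min\Bigl\{\frac12,\frac{\lambda_1}{4\rho_1}\Bigr\}>\frac{\epsilon}{\lambda_1}.
\]

Let $\pi$ play action $1$ with probability $u_*$ at time $0$ and with probability $\epsilon/\lambda_2$ at time $1$, in both states. Put $d_t(s,a)=\pi_t(a|s)\bar d_t(s)$, with $\bar d_0=(\frac12-u_*,\frac12+u_*)$ and $\bar d_1$ uniform. Take $v_0=v_1=\mathbf 1$, $z_0=0$ and $z_1(s,a)=a$. This point is feasible, and
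\[
V(d)=u_*,\qquad \ip zd=\epsilon/\lambda_2,\qquad g=2u_*^2,\qquad h=0.
\]
So $f=\varphi(u_*)+\epsilon\le f^\star+\epsilon$. However, $V(\Gamma(\pi))=F(0,u_*)=-u_*<-\epsilon/\lambda_1$ and $\Expl(\pi)=\epsilon/\lambda_2$. The policy that always plays $0$ has welfare $0$ and exploitability $0$, so $\pi$ is not $(\epsilon/\lambda_1,\epsilon/\lambda_2)$-Pareto efficient.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:radius}}

\begin{proof}
Let $\mathcal S=\mathcal A=\{1,\dots,6\}$ and let $\mu_0$ be uniform. Call $(s,a)$ \emph{good} if $s\ne6$ and $a=1$. A good pair keeps the state, and every other pair leads to state $6$. With $p(L_t):=\sum_sL_t(s,1)$, the reward is $p(L_t)$ at good pairs and $-p(L_t)$ at the others. Thus $R_0=144$. The single social metric is $M(d):=\frac12\bigl(p(d_0)+p(d_1)\bigr)$.

We first show that
\[
Q:=\ip zd+g+h+\bigl(1-M(d)\bigr)
\]
has no zero on the feasible set. Its four terms are nonnegative, so at a zero they all vanish. From $M=1$ and $g=0$ we get $d_t(s,1)=\frac16$ for all $t,s$. From $h=0$ and $\ip zd=0$ we get $z=B(v,d)$ and $z_t(s,1)=0$. These force $(v_0(s),v_1(s))=(2,1)$ for $s\ne6$, and $v_1(6)=-1$. At each of the $25$ pairs with $s\ne6$ and $a\ne1$, it follows that $z_0(s,a)=4$ and $z_1(s,a)=2$. Then $\mathbf 1^\top z\ge150>R_0$, a contradiction.

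By compactness, $Q\ge\delta$ on the feasible set for some $\delta\in(0,\frac14]$. Neither $Q$ nor that set involves the link function, so we may now define
\[
V(d):=\max\{0,\,M(d)-1+\delta\}.
\]
Then $V\le\ip zd+g+h$ at every feasible point. Hence $f^\star\ge0$ whenever $\rho_1,\rho_2\ge1$.

Given $\epsilon\in(0,\delta)$, choose $\eta\in(0,\frac12)$ with $\frac53\eta(1-\eta)=\epsilon$. In every state, let $\pi$ play action $1$ with probability $\eta$ at time $0$, and play action $2$ otherwise and at time $1$. Against $L=\Gamma(\pi)$, the rewards are $\pm\eta$ at time $0$ and zero at time $1$. So $z^L$ equals $2\eta$ at time $0$ on the $25$ pairs above, and is zero elsewhere. Since $50\eta\le R_0$, the point $(v^L,z^L,L)$ is feasible. It has $V(L)=0$, and by Lemma~\ref{lem:expl},
\[
f(v^L,z^L,L)=\ip{z^L}{L}=\Expl(\pi)=\tfrac56(1-\eta)\cdot2\eta=\epsilon.
\]
It is therefore $\epsilon$-optimal, and $\pi\in\Pi(L)$. The policy that always plays $1$ has exploitability $0$ and welfare $\delta>\epsilon$, so $\pi$ is not $(\epsilon,\epsilon)$-Pareto efficient.
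\end{proof}

\end{document}
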